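# On the Space Complexity of Three-Pass Random Walk Sampling in Directed Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm for random walk sampling reads the edges of an $n$-vertex directed graph a few times and outputs an $L$-step walk from a given vertex. For $L\le n$, the space complexity is $\tilde\Theta(nL)$ with one pass and $\tilde\Theta(n\sqrt L)$ with two. Chen, Kol, Paramonov, Saxena, Song, and Yu proved a three-pass lower bound of $\tilde\Omega(nL^{1/3})$. They asked whether it is attainable, or whether a third pass lowers the exponent $1/2$ at all. We answer both questions negatively: three passes require $\Omega(n\sqrt{L/\log n})$ bits. We prove the same bound for two-pass algorithms that output only the last vertex, which settles another of their questions. Both bounds are tight up to logarithmic factors. The hard instances exploit a bias that also arises in offline reinforcement learning: the last transition out of a state favors the successors that do not return to it.

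## 1 Introduction

Graph streaming concerns computation on graphs whose edges can be scanned but are too numerous to store. Sampling a random walk is a basic task in this model, with applications to PageRank, mixing time estimation, and clustering (Das Sarma, Gollapudi, and Panigrahy 2011).

For $L$-step walks on directed graphs with $n\ge L$ vertices, one pass needs $\tilde\Theta(nL)$ bits (Jin 2019). Chen et al. (2021a) gave a two-pass algorithm with $\tilde O(n\sqrt L)$ bits and a $p$-pass lower bound of $\tilde\Omega(nL^{1/p})$, which is tight for $p=1$ and $p=2$. They named the case $p>2$ as their most significant open problem. In particular, they asked whether three passes allow space $\tilde O(nL^{1/3})$, or at least $O(nL^{1/2-\varepsilon})$. They also asked whether two-pass algorithms can do better when only the end vertex is required.

The difficulty in proving a stronger lower bound is that a sampler makes the random choices of the walk itself. It can fix these choices in advance and store only the chosen edges. The earlier lower bound prevents this by making the walk exhaust a large neighborhood. Each additional pass then costs a polynomial factor in the length of the walk, and the argument says nothing about the end vertex.

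We use a different mechanism, which has a parallel in the analysis of dependent samples by Karabag and Topcu (2023). They decompose the visits to a state into a first hit and a geometric number of returns. They also observe that the sampled transitions are biased when the successors have different return probabilities. In our instances, this bias is extreme. If every successor but one returns, then the walk must leave through that one, and the sampler has no choice to make. We let one such structure determine the return probabilities of another. A walk resolves the two levels in about $w^2$ steps, where $w$ is the out-degree. An algorithm with much less than $nw$ bits cannot resolve them in two passes.

We obtain three results.

1. The three-pass space complexity of sampling an $L$-step walk is $\tilde\Theta(n\sqrt L)$.
2. The two-pass space complexity of sampling its end vertex is $\tilde\Theta(n\sqrt L)$.
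3. The two-pass space complexity of estimating a normalized $\gamma$-discounted value to constant accuracy is $\tilde\Theta(n/\sqrt{1-\gamma})$.

Section 2 fixes notation and tools. Section 3 states the problem and explains the role of the bias. Section 4 presents the lower bounds and the hard instance, and Section 5 discusses earlier work. Complete proofs are in the supplementary material.

## 2 Preliminaries

Graphs are simple, directed, and unweighted, and every vertex has an outgoing edge. A random walk $v_0,v_1,\ldots$ moves to a uniform out-neighbor at each step, and $P$ is its transition matrix. Let $\rho(v)$ be the probability of hitting $v$, and let $\lambda(v)$ be the probability of returning to $v$ from $v$. If $\lambda(v)<1$, then the number of visits to $v$, given a hit, is geometric. The expected number of visits is therefore $\rho(v)/(1-\lambda(v))$.

Logarithms are in base 2, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log n$. The distance $\mathrm{TV}$ between distributions is total variation. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use $\sum_i I(T_i;M)\le I(T;M)$, which holds when the coordinates of $T$ are independent.

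The following is the hypercontractive inequality in the form of Kahn, Kalai, and Linial (1988). Let $S\subseteq\{0,1\}^N$ have density $\alpha$, and let $\hat S(I)$ be the average of $(-1)^{\sum_{i\in I}x_i}$ over $x\in S$. For $0<\theta\le1$,
$$\sum_{I\subseteq[N]}\theta^{|I|}\hat S(I)^2\le\alpha^{-2\theta}.\tag{1}$$

Let $W$ be a random variable that determines a nonempty set $E$. We say that $t$ is *$\varepsilon$-hidden in $E$ given $W$* if
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(t\mid W),\mathrm{unif}(E)\big)\le\varepsilon .$$
Equivalently, replacing $t$ by a fresh uniform element of $E$ changes the law of $(W,t)$ by at most $\varepsilon$. The definition and the triangle inequality give three properties.

- **(H1)** The bound persists if $W$ is replaced by a function of $W$ that determines $E$.
- **(H2)** If the law of $(W,t)$ changes by at most $\varepsilon'$, then $t$ is $(\varepsilon+2\varepsilon')$-hidden under the new law.
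- **(H3)** The bound persists if we add to $W$ a variable that is independent of $t$ given $W$.

## 3 Random Walk Sampling Problem

An algorithm knows $n$, $L$, and $v_0$. It reads the edges $p$ times in a fixed adversarial order and keeps $s$ bits of memory. Computation and random bits are free. At any time, it may append vertices to a write-only output tape, which is not counted as memory.

In *path sampling*, the target is the law of $(v_0,\ldots,v_L)$. In *end-vertex sampling*, it is the law of $v_L$. An algorithm has error $\delta$ if its output law is within distance $\delta$ of the target on every input.

### 3.1 Vanilla Sample-Based Simulation

The standard one-pass algorithm stores $L$ independent successors of every vertex and consumes one per visit. The two-pass algorithm first finds the vertices to which the walk returns quickly. It then stores all edges out of those vertices and $\tilde O(\sqrt L)$ successors of the others. For $0<\delta<1/n$, it samples a path with error $\delta$ using $\tilde O(n\sqrt L\log(1/\delta))$ bits (Chen et al. 2021a, Theorem 1.1). This result supplies all of our matching upper bounds.

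### 3.2 Bias of the Last Transition

Suppose that $\lambda(v)<1$, and let $\lambda_u$ be the probability of reaching $v$ from its successor $u$. Given that $v$ is hit, its last transition goes to $u$ with probability
$$\sum_{i\ge0}\lambda(v)^iP(v,u)(1-\lambda_u)=\frac{P(v,u)(1-\lambda_u)}{1-\lambda(v)}.$$
Suppose that $v$ has $w$ successors, one with $\lambda_u=0$ and the others with $\lambda_u=1$. Then the last transition is deterministic, and it occurs after $w$ visits on average.

**Locks.** Let $q\ge4$ be even, and call $[w]\times[q]$ the *pool*. A table $T\in[q]^{m\times w}$ defines $m$ row vertices. Row $u$ has an edge to the pool element $(i,T_{u,i})$ for each $i\in[w]$.

For a row $y\in[q]^w$, the distribution $\mathrm{Key}(y)$ of a pair $(E,t)$ is defined as follows.

1. Choose $i^*\in[w]$ uniformly, and set $t=(i^*,y_{i^*})$.
2. Choose subsets $E_1,\ldots,E_w$ of $[q]$ of size $q/2$, independently and uniformly subject to $y_{i^*}\in E_{i^*}$ and $y_i\notin E_i$ for $i\ne i^*$.
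3. Set $E=\bigcup_i\{i\}\times E_i$.

The *exit set* $E$ is half of the pool, but $t$ is the only successor of the row in $E$. If the pool elements outside $E$ lead back to the row, then the walk leaves through $t$. We call this structure a *lock*.

## 4 Space Lower Bounds for Path and End-Vertex Sampling

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Let $0<\eta\le1$, $n\ge2$, and $C_0\eta^{-3}\log n\le L\le n$. Each of the following tasks, with error at most $1-\eta$, requires*
$$s\ \ge\ c_0\,\eta^{5/2}\,n\sqrt{L/\log n}$$
*bits of memory:*

*(a) path sampling in three passes;*

*(b) end-vertex sampling in two passes.*

Appendix A contains the proof.

By the upper bound in Section 3.1, both bounds are tight up to logarithmic factors. The optimal exponents of $L$ for one, two, and three passes are thus $1$, $1/2$, and $1/2$. Taking $\eta=1/\log^{10}n$ shows that the improvement from $L^{1/3}$ to $L^{1/2}$ holds even at the large error allowed by Chen et al. (2021a).

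**Proof sketch for Theorem 4.1.** The walk first passes through an inner lock, whose exit selects a row of an outer lock. The exit of the outer lock selects one of many dense components, which we call payloads. The rest of the walk reveals half of the selected payload. We show that the algorithm still does not know which payload is selected when the payloads go by for the third time.

The first lemma says that a short summary of a table does not reveal the exit, even if the row and the exit set are disclosed afterwards.

**Lemma 4.2.** *Let $T$ be uniform in $[q]^{m\times w}$, and let $M$ be an $s$-bit function of $T$. Let $a$ be independent of $T$ and uniform in a fixed set $A\subseteq[m]$, and let $(E,t)\sim\mathrm{Key}(T_a)$. Then $t$ is $6\sqrt{s/(|A|w)}$-hidden in $E$ given $(M,a,E)$.*

To apply this lemma to the outer lock over two passes, we must conceal its exit set during the first pass. Even a small sample of that set could identify the selected row, since that row almost avoids it. We therefore encrypt the whole set with a pad that the walk can read.

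Let $U=(U_1,\ldots,U_{kr})$ consist of $w\times w$ bit tables. A *schedule* $\pi$ arranges these tables by a uniform permutation into $r$ ordered chains of length $k$. It also selects an independent uniform position $(u_\ell,i_\ell)$ in each table $\ell$. The $j$-th bit of $\mathrm{pad}(U,\pi)\in\{0,1\}^r$ is the parity of the selected entries in chain $j$.

**Lemma 4.3.** *Let $n\ge2$, $k=\lceil3\log n\rceil$, $r\le n$, $w\ge4$, and $s\le krw^2/16$. Let $U$ be uniform and independent of $\pi$, and let $M$ be an $s$-bit function of $U$. Replacing the pad by an independent uniform string changes the law of $(M,\pi,\mathrm{pad}(U,\pi))$ by at most $1/n$.*

We now define the instance. Set
$$k=\lceil3\log n\rceil,\qquad w=\Big\lfloor\sqrt{\tfrac{\eta L}{100k}}\Big\rfloor,\qquad h=\lfloor w\sqrt k\rfloor,$$
$$q_1=2\Big\lfloor\frac n{12w}\Big\rfloor,\qquad q_2=2\Big\lfloor\frac n{48w^2k}\Big\rfloor,\qquad m=wq_1,\qquad r=wq_2 .$$
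For a sufficiently large $C_0$, we have $w\ge100/\eta$ and $q_1,q_2\ge4$. Moreover,
$$\frac n{12}\le m\le\frac n6,\qquad \frac n{48}\le wkr\le\frac n{24},\qquad \frac{w^2k}2\le h^2\le w^2k\le\frac{\eta L}{100}.\tag{2}$$

Identify $[m]$ with the inner pool $[w]\times[q_1]$, and $[r]$ with the outer pool $[w]\times[q_2]$. Draw the following independently and uniformly:

- payloads $X=(X_1,\ldots,X_r)$, where $X_j\in\{0,1\}^{h\times h}$;
- an outer table $Y\in[q_2]^{m\times w}$;
- an inner table $Z\in[q_1]^{m\times w}$ and a row $b\in[m]$;
- pad tables $U$ and a schedule $\pi$.

Next draw $(A,a)\sim\mathrm{Key}(Z_b)$, and then $(E,t)\sim\mathrm{Key}(Y_a)$. Put
$$c=\mathbf 1_E\oplus\mathrm{pad}(U,\pi),\qquad K=(b,A,\pi,c).$$

The stream consists of four blocks, in the order below. Each block lists its edges in a fixed order. The indices $\beta$ and $\sigma$ range over $\{0,1\}$.

*Block 1, determined by $X$.* For $j\in[r]$ and $u,i\in[h]$, payload $j$ has the edges
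$$g_j\to g_{j,u},\qquad g_{j,u}\to g_{j,i,X_j[u,i]},\qquad g_{j,i,\sigma}\to g_j .$$
We call the $h^2$ edges of the middle type its *data edges*.

*Block 2, determined by $Y$.* The outer lock has row vertices $y_u$ for $u\in[m]$ and pool vertices $o_j$ for $j\in[r]$. The edges are $y_u\to o_{(i,Y_{u,i})}$ for $i\in[w]$.

*Block 3, determined by $(Z,U)$.* The inner lock has row vertices $z_u$ and pool vertices $p_u$ for $u\in[m]$, and edges $z_u\to p_{(i,Z_{u,i})}$ for $i\in[w]$. Each pad table $\ell$ has two copies, indexed by a running parity $\beta$. For $u,i\in[w]$, these have vertices $\mathrm{row}(\ell,\beta,u)$ and $\mathrm{bit}(\ell,\beta,i,\sigma)$, and edges
$$\mathrm{row}(\ell,\beta,u)\to\mathrm{bit}(\ell,\beta,i,U_\ell[u,i]).$$

*Block 4, determined by $K$.* Every remaining vertex receives one outgoing edge.

- The start vertex $v_0$ points to $z_b$.
- The vertex $p_u$ points to $y_u$ if $u\in A$, and to $v_0$ otherwise.
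- The vertex $o_j$ points to $\mathrm{row}(\ell,0,u_\ell)$, where $\ell$ is the first table of chain $j$.
- For $i\ne i_\ell$, the vertex $\mathrm{bit}(\ell,\beta,i,\sigma)$ points back to $\mathrm{row}(\ell,\beta,u_\ell)$.
- If table $\ell'$ follows $\ell$ in its chain, then $\mathrm{bit}(\ell,\beta,i_\ell,\sigma)$ points to $\mathrm{row}(\ell',\beta\oplus\sigma,u_{\ell'})$.
- If $\ell$ ends chain $j$, then $\mathrm{bit}(\ell,\beta,i_\ell,\sigma)$ points to $g_j$ when $\beta\oplus\sigma\oplus c_j=1$, and to $v_0$ otherwise.

By (2), the construction uses
$$1+3m+r+6wkr+(3h+1)r\le3m+12wkr\le n$$
vertices. Any unused vertex points to $v_0$ in block 4.

Call a vertex sequence *good* if it is a walk from $v_0$ in this graph that uses at least $h^2/2$ distinct data edges of payload $t$.

**Lemma 4.4.** *In every instance, payload $t$ is the only payload reachable from $v_0$. The hitting time $\tau$ of $g_t$ satisfies $\mathbb E\tau\le7w^2k$. An $L$-step random walk is good with probability at least $1-\eta/2$.*

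Fix a deterministic algorithm, and let $M_{p,i}$ be its memory after block $i$ of pass $p$. Let $\Pi$ consist of the eight states from the first two passes, together with $M_{3,1}$ if there is a third pass.

**Lemma 4.5.** *If $s\le krw^2/16$, then $t$ is $\varepsilon$-hidden in $E$ given $(\Pi,E)$, where*
$$\varepsilon=24\sqrt{\frac s{mw}}+\frac2n .$$

Part (b) of the theorem follows because the end vertex identifies $t$. For part (a), the algorithm sees no payload edge after $M_{3,1}$. At that point, the selected payload is nearly uniform among $r/2$ candidates, which together contain $\Omega(nw)$ random bits. With much less memory, the algorithm cannot reproduce half of the selected payload.

**Discounted value estimation.** The same instance applies to evaluating a Markov reward process whose transitions arrive in a stream. Let $f$ be a known reward function with values in $[0,1]$, and define $V=\mathbb E\sum_{i\ge0}\gamma^if(v_i)$.

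**Corollary 4.6.** *Let $C_0\log n\le\lfloor1/(1-\gamma)\rfloor\le n$. The two-pass space complexity of estimating $(1-\gamma)V$ within $1/3$, with probability at least $2/3$, is $\tilde\Theta(n/\sqrt{1-\gamma})$.*

This is also proved in Appendix A.

**Scope of the bounds.** Four passes and $\tilde O(n)$ bits suffice on our instance, because an algorithm can store the relevant edges of blocks 4, 3, 2, and 1 in turn. The construction therefore gives no new bound for $p\ge4$. For $L>n$, truncating the walk gives a three-pass lower bound of $\tilde\Omega(n^{3/2})$, which we do not claim is tight.

## 5 Related Work

Das Sarma, Gollapudi, and Panigrahy (2011) sample a walk with $\tilde O(n)$ space and $\tilde O(\sqrt L)$ passes. Jin (2019) determined the one-pass complexity for directed and undirected graphs. Kallaugher, Kapralov, and Price (2022) study random-order streams. Efremenko et al. (2026) give a one-pass algorithm with space $\tilde O(nL/d)$ for minimum out-degree $d$.

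The closest work is Chen et al. (2021a). To our knowledge, their $\tilde\Omega(nL^{1/3})$ bound was the best for three passes. It combines sparse pointer chasing with the dense pointer chasing of Guruswami and Onak (2016), and uses return edges to make the walk list a neighborhood. In our instance, the returns also select an edge, and whether a successor returns is itself hidden. The time spent reading the payload is then added to the time spent locating it, instead of multiplying it. This is why the third pass costs no further power of $w$.

The hit-and-return decomposition and the explanation of the bias also appear in Karabag and Topcu (2023). They control this dependence to bound the sample complexity of offline reinforcement learning, and do not consider memory or streaming.

Our two information lemmas adapt established techniques. Lemma 4.2 uses the conditional-information method of Bar-Yossef et al. (2004). It is a one-way, many-row relative of the set-intersection bound of Assadi, Chen, and Khanna (2019), who also encode pointers as unique intersections. Pads formed from a few bits of a long random string come from bounded-storage cryptography (Maurer 1992; Aumann, Ding, and Rabin 2002). The proof of Lemma 4.3 follows the Fourier analysis of hidden matchings and hypermatchings (Gavinsky et al. 2007; Verbin and Yu 2011). Hiding one part of a graph from an earlier pass is also central to the reachability lower bounds of Assadi and Raz (2020) and Chen et al. (2021b). The new element here is a graph that combines these forms of hiding and that a random walk resolves in only $O(w^2\log n)$ steps.

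## 6 Conclusion

For $L\le n$, a third pass reduces the space needed to sample a directed random walk by at most logarithmic factors. In two passes, the end vertex is as costly as the whole path. Both results come from using unequal return probabilities to force the walk through an edge that the algorithm cannot identify in time. The exact exponents for four or more passes are not determined here.

# Supplementary Material

## A Proofs of Theorem 4.1 and Corollary 4.6

We prove the four lemmas in order and then combine them.

**Proof of Lemma 4.2.** Write $y=T_a$. Given $y$, draw independent sets $F_1,\ldots,F_w$, where $F_i$ is a uniform subset of $[q]$ of size $q/2$ that contains $y_i$. Let $i$ be an independent uniform column.

*Step 1: $y_i$ is nearly uniform in $F_i$.* Given $(a,F)$, the coordinates of $y$ are independent, and $y_j$ is uniform in $F_j$. Also, $F$ is independent of $M$ given $(a,y)$. Hence
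$$\sum_{j=1}^wI(y_j;M\mid a,F)\le I(y;M\mid a,F)\le I(y;M\mid a)=\frac1{|A|}\sum_{u\in A}I(T_u;M)\le\frac s{|A|}.$$
Pinsker's and Jensen's inequalities give
$$\mathbb E\,\mathrm{TV}\big(\mathrm{law}(y_i\mid M,a,i,F),\mathrm{unif}(F_i)\big)\le\sqrt{\frac s{2|A|w}}.\tag{3}$$

*Step 2: removing the conditioning on $F_i$.* Let $\mu$ be any distribution on $[q]$. Draw a symbol from $\mu$, and then a uniform set $G$ of size $q/2$ that contains it. We claim that
$$\mathbb E\,\mathrm{TV}\big(\mu(\cdot\mid G),\mathrm{unif}(G)\big)\ge\tfrac12\,\mathrm{TV}\big(\mu,\mathrm{unif}([q])\big).\tag{4}$$

Put $D=\binom{q-1}{q/2-1}$, and let $\bar\mu_G$ be the average of $\mu$ on $G$. The set $G$ has probability $\mu(G)/D$, so the left side of (4) equals
$$\frac1{2D}\sum_G\sum_{\sigma\in G}|\mu_\sigma-\bar\mu_G|.$$
The triangle inequality, summed over ordered pairs of distinct symbols, gives
$$\sum_{\sigma,\sigma'\in G}|\mu_\sigma-\mu_{\sigma'}|\le2(q/2-1)\sum_{\sigma\in G}|\mu_\sigma-\bar\mu_G|.$$
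Each pair of distinct symbols lies in $D(q/2-1)/(q-1)$ sets $G$, and $q/2-1\ge1$. The left side of (4) is therefore at least
$$\frac1{4(q-1)}\sum_{\sigma,\sigma'\in[q]}|\mu_\sigma-\mu_{\sigma'}|\ge\frac1{4(q-1)}\sum_\sigma|q\mu_\sigma-1|=\frac q{2(q-1)}\,\mathrm{TV}\big(\mu,\mathrm{unif}([q])\big).$$
This proves (4).

Let $B=(M,a,i,(F_j)_{j\ne i})$. Apply (4) to $\mu=\mathrm{law}(y_i\mid B)$ and use (3) to obtain
$$\Delta:=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(y_i\mid B),\mathrm{unif}([q])\big)\le\sqrt{\frac{2s}{|A|w}}.$$

*Step 3: hiding the column.* Consider two experiments. In both, $E_j=[q]\setminus F_j$ for $j\ne i$, and $t=(i,\sigma)$.

- In the first, $E_i=F_i$ and $\sigma=y_i$. This generates $\mathrm{Key}(y)$.
- In the second, $E_i=[q]\setminus F_i$ and $\sigma$ is uniform in $E_i$.

In each experiment, $(E_i,\sigma)$ is obtained from $y_i$ by a fixed random map. The two maps send a uniform symbol to the same distribution, namely a uniform set of size $q/2$ with a uniform element. The two laws of $(B,E_i,\sigma)$ are therefore within $2\Delta$. The same holds for the two laws of $(M,a,E,t)$.

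In the second experiment, $i$ is independent of $(M,a,E)$, so $t$ is exactly uniform in $E$ given $(M,a,E)$. By (H2), $t$ is $4\Delta$-hidden in the first experiment. Since $4\sqrt2<6$, the lemma follows. ∎

**Proof of Lemma 4.3.** Put $s'=krw^2/8$. Given $M$, the string $U$ is uniform on a set $S$. The probability that $S$ has density below $2^{-s'}$ is at most
$$2^{s-s'}\le2^{-s'/2}\le2^{-k}\le n^{-3}.$$

Fix a set $S$ of density at least $2^{-s'}$. For $1\le d\le kr$, we have $d\le s'$. Inequality (1) with $\theta=d/s'$ gives
$$\sum_{|I|=d}\hat S(I)^2\le(4s'/d)^d.$$

For a nonempty $J\subseteq[r]$, let $I_J$ be the set of selected positions in the chains indexed by $J$, and put $d=k|J|$. Over the schedule, $I_J$ is uniform among the sets of $d$ positions that lie in distinct tables. The number of these sets is
$$\binom{kr}dw^{2d}\ge(8s'/d)^d.$$
Consequently, $\mathbb E_\pi\hat S(I_J)^2\le2^{-k|J|}$.

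Given $S$ and $\pi$, the number $\hat S(I_J)$ is the expected sign of the parity of the pad bits in $J$. By the Cauchy–Schwarz inequality and Parseval's identity, the pad is within $\frac12\big(\sum_{J\ne\emptyset}\hat S(I_J)^2\big)^{1/2}$ of uniform. By Jensen's inequality, the expectation of this distance is at most
$$\tfrac12\sqrt{(1+2^{-k})^r-1}\le\tfrac12\sqrt{2n^{-2}}.$$
Adding $n^{-3}$ gives at most $1/n$. ∎

**Proof of Lemma 4.4.** From $v_0$, the walk moves to $z_b$ and then to a uniform successor. Exactly one successor, $p_a$, has its index in $A$, and all others lead to $v_0$. Each trial takes three steps, so the walk reaches $y_a$ after $3w$ steps on average.

From $\mathrm{row}(\ell,\beta,u_\ell)$, every column except $i_\ell$ leads back to the same vertex. The walk leaves table $\ell$ after $2w$ steps on average, with running parity $\beta\oplus U_\ell[u_\ell,i_\ell]$. Starting from $o_j$, it therefore finishes chain $j$ with parity $\mathrm{pad}(U,\pi)_j$. By the definition of $c$, it moves to $g_j$ if $j\in E$ and to $v_0$ otherwise.

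The only successor of $y_a$ with index in $E$ is $o_t$. Hence only payload $t$ is reachable. The outer trials are independent, each succeeds with probability $1/w$, and each has expected length $3w+2+2wk\le7wk$. Wald's identity gives $\mathbb E\tau\le7w^2k$. By (2) and Markov's inequality, $\Pr(\tau>L/2)\le0.14\eta$.

If $\tau\le L/2$, the walk then samples at least $\lfloor L/6\rfloor\ge L/7$ independent uniform data edges of payload $t$. The expected fraction of unseen data edges is at most $e^{-L/(7h^2)}\le7h^2/L$. More than half remain unseen with probability at most $14h^2/L\le0.14\eta$. The two failure probabilities sum to less than $\eta/2$. ∎

**Proof of Lemma 4.5.** The stream is defined for arbitrary values of $(X,Y,Z,U,K)$, so we can run the algorithm under modified distributions. We compare three.

- $\mathcal D_0$ is the distribution of the instance.
- $\mathcal D_1$ is obtained from $\mathcal D_0$ by making $c$ an independent uniform string.
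- $\mathcal D_2$ is obtained from $\mathcal D_1$ by replacing $a$ with a fresh uniform element of $A$ before drawing $(E,t)\sim\mathrm{Key}(Y_a)$.

*Step 1: the first pass.* Consider the tuple
$$Q=(X,Y,K,M_{1,3},a,E,t).$$

Condition on $(X,Y,Z,b,A,a,E,t)$. Then $U$ and $\pi$ remain independent and uniform, and $M_{1,3}$ is an $s$-bit function of $U$. By Lemma 4.3, the laws of $Q$ under $\mathcal D_0$ and $\mathcal D_1$ are within $1/n$.

Under $\mathcal D_1$, condition instead on $(X,Y,U,\pi,c)$. This tuple is independent of $(Z,b,A,a)$, and $M_{1,3}$ becomes an $s$-bit function of $Z$. By Lemma 4.2 for the inner table, $a$ is $6\sqrt{s/(mw)}$-hidden in $A$ given $(M_{1,3},b,A)$. Both $\mathcal D_1$ and $\mathcal D_2$ generate $(E,t)$ from $(Y,a)$ by the same rule. Thus the laws of $Q$ under $\mathcal D_0$ and $\mathcal D_2$ are within
$$\varepsilon_1=6\sqrt{s/(mw)}+1/n .$$

*Step 2: the second pass.* Under $\mathcal D_2$, condition on $(X,Z,U,K)$. Then $Y$ is uniform, and $a$ is independent of $Y$ and uniform in a fixed set of $m/2$ rows. The pair $(M_{1,2},M_{2,2})$ is a $2s$-bit function of $Y$. By Lemma 4.2, $t$ is $12\sqrt{s/(mw)}$-hidden in $E$ given
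$$(X,Z,U,K,M_{1,2},M_{2,2},a,E).$$
This tuple determines $M_{1,3}$. By (H1), the same bound holds given
$$W=(X,K,M_{1,2},M_{1,3},M_{2,2},a,E).$$

The state $M_{1,2}$ is a function of $(X,Y)$, and $M_{2,2}$ is a function of $(M_{1,3},K,X,Y)$. Hence $(W,t)$ is the same function of $Q$ under all three distributions. By (H2), under $\mathcal D_0$ the exit $t$ is hidden in $E$ given $W$ with parameter
$$12\sqrt{s/(mw)}+2\varepsilon_1=\varepsilon .$$

*Step 3: disclosing block 3.* Work under $\mathcal D_0$, and fix a value of $W$. The conditional probability of $(Y,t,Z,U)$ is proportional to the product of
$$\mathrm{Key}(Y_a)(E,t)\cdot\mathbf 1\{(X,Y)\text{ yields }M_{1,2}\}\cdot\mathbf 1\{(M_{1,3},K,X,Y)\text{ yields }M_{2,2}\}$$
and
$$\mathrm{Key}(Z_b)(A,a)\cdot\mathbf 1\{c=\mathbf 1_E\oplus\mathrm{pad}(U,\pi)\}\cdot\mathbf 1\{(M_{1,2},Z,U)\text{ yields }M_{1,3}\}.$$
With $W$ fixed, the first expression depends only on $(Y,t)$, and the second only on $(Z,U)$. So $(Z,U)$ is independent of $t$ given $W$. By (H3), $t$ is $\varepsilon$-hidden given $(W,Z,U)$.

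The tuple $(W,Z,U)$ contains blocks 1, 3, and 4, as well as the memory after block 2 in each of the first two passes. It therefore determines all of $\Pi$, including $M_{3,1}$. Property (H1) completes the proof. ∎

**Proof of Theorem 4.1.** Modify the algorithm so that it remembers the payload index of the first payload vertex it outputs, if there is one. This costs $\lceil\log(n+1)\rceil$ bits. Let $s$ now denote the memory of the modified algorithm. We show that
$$s>10^{-7}\eta^2nw.\tag{5}$$
We have $\eta^2nw\ge100\eta n\ge100\,C_0^{1/3}\log n$, so the added bits are at most half of the right side of (5) when $C_0$ is large. The theorem then follows from the definition of $w$.

Suppose that (5) fails. By (2), $krw^2\ge nw/48$, so Lemma 4.5 applies. Since $m\ge n/12$ and $n\ge w\ge100/\eta$, it gives $\varepsilon\le\eta/20$. As $|E|=r/2\ge2w$, every function $\hat t$ of $\Pi$ satisfies
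$$\Pr(\hat t=t)\le\varepsilon+\frac2r\le\frac\eta{10}.\tag{6}$$
These bounds hold for every fixing of the algorithm's random bits.

*Part (b).* No edge leaves a payload. By Lemma 4.4, the true end vertex lies in payload $t$ with probability at least $1-\eta/2$. An algorithm with error at most $1-\eta$ outputs a vertex of that payload with probability at least $\eta/2$. Fix its random bits so that this remains true over the random instance. Its output is determined by $M_{2,4}$ if it is written after the last block. If it is written earlier, its payload index is recorded in $M_{2,4}$. In either case the index is a function of $\Pi$, which contradicts (6).

*Part (a).* In the same way, fix the random bits so that the output is good with probability at least $\eta/2$ over the random instance.

A good output visits no payload other than $t$. If it contains a payload vertex written by the end of block 1 of the third pass, then $M_{3,1}$ records $t$. By (6), this has probability at most $\eta/10$. It remains to bound the probability of the event $\mathcal G$ that the output is good and all its payload vertices are written later.

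Put $R=(Y,Z,U,K,t)$. The variables $X$ and $R$ are independent. The event that $\Pi$ takes a given value is the intersection of a condition on $X$ and a condition on $R$. Hence $X$ and $R$ remain independent given $\Pi$.

Let $d_j(\Pi)$ be the divergence of $\mathrm{law}(X_j\mid\Pi)$ from the uniform distribution. The payloads are independent, so
$$\sum_{j=1}^r\mathbb E\,d_j(\Pi)=\sum_{j=1}^rI(X_j;\Pi)\le I(X;\Pi)\le9s.\tag{7}$$

The output written after $M_{3,1}$ is a function of $(\Pi,R)$. For $\mathcal G$ to occur, this part of the output must correctly specify at least $h^2/2$ entries of $X_t$. Given $(\Pi,R)$, this confines $X_t$ to a fixed set of density at most $2^{-h^2/2}$.

If a set of density $\alpha$ has probability $\nu$ under some distribution, data processing shows that the divergence of that distribution from uniform is at least $\nu\log(1/\alpha)-1$. Therefore
$$\Pr(\mathcal G\mid\Pi,R)\le\phi(\Pi,t),\qquad\text{where }\ \phi(\Pi,j)=\min\Big\{1,\frac{2(d_j(\Pi)+1)}{h^2}\Big\}.$$

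Since $0\le\phi\le1$, Lemma 4.5 lets us replace $t$ by a uniform element of $E$ at a cost of $\varepsilon$. Using (7) and $d_j\ge0$, we obtain
$$\Pr(\mathcal G)\le\varepsilon+\frac2r\,\mathbb E\sum_{j\in E}\phi(\Pi,j)\le\varepsilon+\frac2{h^2}+\frac{36s}{h^2r}.$$

By (2), $h^2r\ge nw/96$. Also, $h\ge w\ge100/\eta$. The right side is thus at most $\eta/20+\eta/50+\eta/1000<\eta/10$. In total, the output is good with probability less than $\eta/5$, which is a contradiction. ∎

**Proof of Corollary 4.6.** Use the instance with $\eta=1$ and $L=\lfloor1/(1-\gamma)\rfloor$. Give reward 1 to the vertices of the payloads $j=(i,\sigma)$ with $i\le w/2$, and reward 0 to all other vertices.

If the column of $t$ exceeds $w/2$, then $V=0$. Otherwise, Lemma 4.4 and (2) give
$$(1-\gamma)V=\mathbb E\gamma^\tau\ge1-(1-\gamma)\mathbb E\tau\ge0.93 .$$
An estimate within $1/3$ therefore decides whether the column of $t$ is at most $w/2$. Let the algorithm keep this decision in memory, and fix its random bits so that it is correct with probability at least $2/3$ over the instance.

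The column of a uniform element of $E$ is uniform in $[w]$. If $s\le10^{-7}nw$, Lemma 4.5 bounds the success probability by $1/2+1/(2w)+1/20<2/3$. Hence $s=\Omega(nw)=\tilde\Omega(n/\sqrt{1-\gamma})$.

For the upper bound, run a constant number of independent copies of the two-pass sampler of Section 3.1 in parallel, with length $\lceil3/(1-\gamma)\rceil$ and error $n^{-2}$. Average their normalized discounted rewards. Truncation changes the mean by at most $e^{-3}$, and Hoeffding's inequality gives the required accuracy. ∎
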